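\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\DNN}{\mathbb{DNN}}
\newcommand{\CPP}{\mathbb{CPP}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\Large Star covers determine the gap between doubly nonnegative and completely positive relaxations on every sparsity graph up to a polylogarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The doubly nonnegative (DNN) and completely positive relaxations of a quadratic optimization problem are known to agree when its sparsity graph is a block-clique graph with cliques of size at most $4$. We determine, up to a polylogarithmic factor, how far apart they can be on an arbitrary graph $G$. The gap $\kappa(G)$ is the worst ratio of the two values for a zero-diagonal quadratic form with graph $G$ over the nonnegative part of the unit ball. Equivalently, it is the least factor by which the diagonal of a DNN completable partial matrix must be multiplied to guarantee a completely positive completion. We introduce a number $\sigma(G)$ that measures how well $G$ can be covered by induced stars, and prove $\kappa\le\sigma\le C\kappa(\ln 2\kappa)^5$ with an absolute constant $C$. The logarithmic factor cannot be removed. Consequently, the gap is bounded on a class of graphs if and only if the class has bounded degeneracy. The result extends to all sign patterns, with a factor polylogarithmic in the degeneracy of the graph of positive entries. Assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subset\mathrm{P/poly}$, we also show that no polynomial-time algorithm attains the ratio $\kappa^{1-\epsilon}$ on any sequence of patterns whose gap is at least a fixed positive power of the number of variables.
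\end{abstract}

\section{Introduction}

Many nonconvex quadratic optimization problems (QOPs) in nonnegative variables can be rewritten as completely positive programming (CPP) problems \cite{Burer}. To obtain a computable bound, one replaces the CPP cone by the doubly nonnegative (DNN) cone. Using the completion theorem of Drew and Johnson \cite{DJ}, Kim, Kojima and Toh \cite{KKT} proved that this replacement costs nothing if the aggregated sparsity of the data is a block-clique graph whose cliques have at most $4$ nodes. Exactness is also known for some other graphs \cite{SM,HSM}, and under sign or order conditions on the data \cite{KK,BDDK,KKA}. It is a rare property, however. It fails for the fan on five nodes \cite{SM} and for four triangles with a common edge \cite{Drury}, and the CPP cone of order $5$ has no semidefinite representation at all \cite{BKT}. For most sparsity patterns, the question is therefore how much the replacement costs.

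We begin with the model in which this cost is measured. Let $N=\{1,\ldots,n\}$ and $\Gamma^n=\{xx^T:x\in\mathbb R^n_+\}$. Let $\CPP^n$ be the convex hull of $\Gamma^n$, and $\DNN^n$ the cone of positive semidefinite matrices with nonnegative entries. For a symmetric matrix $Q$ and $\K\in\{\Gamma^n,\CPP^n,\DNN^n\}$, consider
\[
\zeta(\K,Q)=\min\{\ip QX: X\in\K,\ \operatorname{tr}X\le1\}.
\]
The choice $\K=\Gamma^n$ gives the QOP of minimizing $x^TQx$ over $x\ge0$, $\|x\|\le1$, and
\[
\zeta(\DNN^n,Q)\le\zeta(\CPP^n,Q)=\zeta(\Gamma^n,Q)\le0 .
\]
A \emph{pattern} is a pair $P=(E_-,E_+)$ of edge sets on $N$, which may overlap. The matrix $Q$ \emph{conforms} to $P$ if its negative off-diagonal entries lie on $E_-$ and its positive ones on $E_+$. A sparsity graph $G=G(N,E)$ is identified with the pattern $(E,E)$. The \emph{gap} $\kappa(P)$ is the least $\kappa\ge1$ such that
\begin{equation}\label{eq:gap}
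|\zeta(\DNN^n,Q)|\le\kappa\,|\zeta(\CPP^n,Q)|
\quad\mbox{for every zero-diagonal $Q$ conforming to $P$.}
\end{equation}
We show in Section 2 that this number is intrinsic to the two cones, and that it also gives a guarantee for constrained problems. The block-clique graphs above have $\kappa(G)=1$.

The purpose of this paper is to determine $\kappa(P)$ for every pattern, up to a polylogarithmic factor. Call $x\in\mathbb R^n_+$ a \emph{star vector} if all edges of $E_+$ inside its support have a common node. For a graph, this means that the support induces a star together with isolated nodes. A \emph{star cover of load} $\tau\ge1$ is a finite family of star vectors $x^t$ such that $Y=\sum_tx^t(x^t)^T$ satisfies
\begin{equation}\label{eq:cover}
Y_{ij}\ge1\quad(ij\in E_-),\qquad Y_{ii}\le\tau\quad(i\in N).
\end{equation}
Let $\sigma(P)$ be the least load of a star cover. Our main result, Theorem~\ref{th:main}, states that every graph satisfies
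\begin{equation}\label{eq:main}
\kappa(G)\le\sigma(G)\le C\,\kappa(G)\,(\ln2\kappa(G))^5,
\end{equation}
where $C$ is an absolute constant. Neither the number of nodes nor the maximum degree enters. For a general pattern we obtain $\kappa(P)/2\le\sigma(P)\le C\kappa(P)(\ln d)^5$, where $d\ge2$ bounds the degeneracy of $G(N,E_+)$.

Stars are among the simplest block-clique graphs, so \eqref{eq:main} is an approximate converse of the sparsity theorem in \cite{KKT}. The DNN relaxation has a small gap on $G$ only if $G$ can be covered with small load by induced subgraphs to which that theorem applies. There are two further consequences. First, a graph of degeneracy $d\ge1$ satisfies
\[
\frac{\sqrt d}{C(\ln 2d)^5}\le\kappa(G)\le2d .
\]
Hence the gap is bounded on a class of graphs exactly when the degeneracy is. Second, the same proof shows that the DNN bound is essentially optimal among polynomial-time bounds on each sequence of patterns with $\kappa\ge n^c$ for a fixed $c>0$. This statement, Theorem~\ref{th:hard}, assumes the Small Set Expansion Hypothesis (SSEH) \cite{RS} and $\mathrm{NP}\not\subset\mathrm{P/poly}$. All our other results are unconditional.

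The definition of $\kappa(G)$ is modeled on the Grothendieck constant of a graph, which Alon, Makarychev, Makarychev and Naor \cite{AMMN} introduced for $\pm1$ variables. Blekherman and Shu \cite{BS} studied a related quantitative question for positive semidefinite completion. Feige \cite{Feige} constructed particular graphs on which the Lov\'asz theta number has a nearly linear gap. We are not aware of an earlier lower bound on the DNN gap that holds on every graph and grows with its density.

The upper bound on $\kappa$ is elementary. The lower bound rests on the following ingredients.
\begin{description}
\item{(a)} Weights on nodes and edges, obtained from the dual of \eqref{eq:cover}.
\item{(b)} Random labels on the nodes, sampled from a fixed graph as in \cite{Feige}. This graph is bi-dense in the sense of \cite{GRR}, which permits a shrinking argument of the type used in \cite{KW}.
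\item{(c)} A packing theorem for dense subgraphs without conflicting labels (Theorem~\ref{th:pack}). This is the main new step, and it makes \eqref{eq:main} independent of $n$ and of the maximum degree.
\item{(d)} The fact that two large sets of vectors contain many orthogonal pairs. Klartag and Regev \cite{KR} proved this on the sphere and sketched it on the cube.
\end{description}

Section 2 gives equivalent descriptions of the gap. Section 3 derives upper bounds from star covers and provides (a). Section 4 develops (b), (c) and (d), and proves the main theorem. Section 5 contains the hardness result. Examples are given in Section 6, one of which shows that the logarithmic factor in \eqref{eq:main} is needed. Section 7 closes the paper.

\section{Preliminaries}

\subsection{Notation and symbols}

Edges are unordered pairs $ij$ with $i\ne j$. We write $x\circ y$ for the entrywise product and $\Diag(X)$ for the diagonal part of $X$. A matrix is copositive if it lies in the dual cone of $\CPP^n$. It is \emph{SPN} if it lies in the dual cone of $\DNN^n$, that is, if it is the sum of a positive semidefinite and a nonnegative matrix. Given a pattern $P$, we write $Y\unrhd X$ if
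\[
Y_{ij}\ge X_{ij}\quad(ij\in E_-),\qquad Y_{ij}\le X_{ij}\quad(ij\in E_+).
\]
For a graph, this says that $X$ and $Y$ agree on its edges.

The words neighbor and connected always refer to $G_+=G(N,E_+)$. A set $S\subset N$ is \emph{$d$-degenerate} if every nonempty $T\subset S$ has a node with at most $d$ neighbors in $T$. The graph $G_+$ is $d$-degenerate if $N$ is, and its \emph{degeneracy} is the least such $d$. The nodes of a $d$-degenerate graph can be ordered so that each has at most $d$ \emph{earlier} neighbors, and we always fix such an order. Then each $U\subset N$ spans at most $d|U|$ edges, and $G_+$ can be colored with at most $d+1$ colors.

\subsection{Three descriptions of the gap}

\begin{lemma}\label{le:equiv}
For a pattern $P$ and $\kappa\ge1$, the following are equivalent.
\begin{description}
\item{(i)} For every $X\in\DNN^n$ there is a $Y\in\CPP^n$ with $Y\unrhd X$ and $Y_{ii}\le\kappa X_{ii}$ $(i\in N)$.
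\item{(ii)} $Q+(\kappa-1)\Diag(Q)$ is SPN for every copositive $Q$ conforming to $P$.
\item{(iii)} Condition \eqref{eq:gap} holds.
\end{description}
\end{lemma}

\begin{proof}
Assume (i). For $Q$ as in (ii) and $X\in\DNN^n$, we have $Q_{ii}\ge0$ and hence
$0\le\ip QY\le\ip{Q+(\kappa-1)\Diag(Q)}X$. This gives (ii).

Assume (ii). Let $Q$ be as in \eqref{eq:gap} and $\lambda=|\zeta(\CPP^n,Q)|$. Then $Q+\lambda I$ is copositive, so $Q+\kappa\lambda I$ is SPN. This gives (iii).

Assume (iii). By compactness, it suffices to prove (i) for $X$ with positive diagonal. If no $Y$ exists, then the compact convex set $\mathcal C=\{Y\in\CPP^n:Y_{ii}\le\kappa X_{ii}\ (i\in N)\}$ can be strictly separated from the polyhedron $\{Y:Y\unrhd X\}$. Thus
\[
\sup\{\ip QY:Y\unrhd X\}<\min\{\ip QY:Y\in\mathcal C\}
\]
for some $Q$. Since the supremum is finite, $Q$ has zero diagonal and conforms to $P$. The matrix $Y=O$ satisfies the inequalities defining $\mathcal C$ strictly. Lagrangian duality therefore gives a diagonal $D\ge0$ such that $Q+D^2$ is copositive and $\ip QX<-\kappa\ip{D^2}X$. After a small increase, $D$ is nonsingular. For $Q'=D^{-1}QD^{-1}$ we have $|\zeta(\CPP^n,Q')|\le1$, while a multiple of $DXD$ shows that $|\zeta(\DNN^n,Q')|>\kappa$. This contradicts (iii).
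\end{proof}

By (ii), the graphs with $\kappa(G)=1$ are the SPN graphs of \cite{SM}. In (i) we may assume that $X$ has unit diagonal, since every DNN matrix is a nonnegative diagonal scaling of such a matrix.

\begin{remark}
Consider minimizing $\ip{Q^0}X$ over $X\in\K$ subject to constraints $\ip{Q^p}X\le b_p$, where all data matrices conform to $P$. For a graph this allows equality constraints. Let $X\in\DNN^n$, take $Y$ from (i) with $\kappa=\kappa(P)$, and raise each $Y_{ii}$ to $\kappa X_{ii}$. Then
\[
\ip{Q^p}{Y/\kappa}\le\kappa^{-1}\ip{Q^p}X+(1-\kappa^{-1})\ip{Q^p}{\Diag(X)}\quad\mbox{for every $p$.}
\]
If $X$ and $\Diag(X)$ are both feasible, then $Y/\kappa$ is feasible for the CPP problem. It achieves at least $1/\kappa$ of the improvement of $X$ over $\Diag(X)$.
\end{remark}

\section{Exploiting star covers}

To each star vector we assign a \emph{center}, namely a node that lies on all edges of $E_+$ inside its support. Every nonnegative vector with at most two nonzero entries is a star vector. The matrices $xx^T$ of star vectors generate a closed convex cone $\mathcal S$, so the least load $\sigma(P)$ is attained.

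\begin{theorem}\label{th:upper}
\mbox{}
\begin{description}
\item{(i)} $\kappa(P)\le2\sigma(P)$ for every pattern, and $\kappa(G)\le\sigma(G)$ for every graph.
\item{(ii)} Let $d,\chi$ be positive integers. If $G$ is $d$-degenerate and every neighborhood is $\chi$-colorable, then $\sigma(G)\le2\sqrt{d\chi}$. One can always take $\chi=d$.
\item{(iii)} If $G_+$ is $d$-degenerate with $d\ge1$, then $\sigma(P)\le10d$.
\end{description}
\end{theorem}

\begin{proof}
(i) Let $X\in\DNN^n$ have unit diagonal, so that $0\le X_{ij}\le1$. Take an optimal star cover with matrix $Y$. Put $\theta_{ij}=\min\{1,X_{ij}/Y_{ij}\}$, with $\theta_{ij}=1$ if $Y_{ij}=0$. Replace each vector $x$ of the cover, with center $c$, by the two vectors
\[
x'_c=x_c,\quad x'_j=\theta_{cj}x_j\ (j\ne c),\qquad\quad x''_c=0,\quad x''_j=x_j\ (j\ne c).
\]
Let $Y'$ be the resulting CPP matrix. Its diagonal entries are at most $2\sigma(P)$.

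Fix $i\neq j$. If $c\in\{i,j\}$, the two vectors contribute exactly $\theta_{ij}x_ix_j$ to $Y'_{ij}$. Otherwise they contribute at least $x_ix_j$, and both their contribution and $x_ix_j$ vanish when $ij\in E_+$. Hence $Y'_{ij}\ge\theta_{ij}Y_{ij}=X_{ij}$ on $E_-$, and $Y'_{ij}=\theta_{ij}Y_{ij}\le X_{ij}$ on $E_+$. Now apply Lemma~\ref{le:equiv}. For a graph, the vectors $x''$ contribute to no edge and can be omitted.

(ii) For each node $c$, split its later neighbors into at most $\chi$ independent sets. For each such set take the vector equal to $(d/\chi)^{1/4}$ at $c$, to $(\chi/d)^{1/4}$ on the set, and to $0$ elsewhere. Every edge receives $1$. A node is the center of at most $\chi$ vectors and occurs in at most $d$ others, so the load is at most $2\sqrt{d\chi}$. In a coloring of $G$ with $d+1$ colors, each neighborhood uses at most $d$ colors.

(iii) We may round $d$ down to an integer. By (ii), the edges of $E_+$ can be covered with load $2d$. Now pick each node independently with probability $p=1/(4d)$. Let $x$ be the indicator vector of the picked nodes that have no picked earlier neighbor. Its support contains no edge of $E_+$. We have $\Ex[x_i^2]\le p$, and $\Ex[x_ix_j]\ge p^2(1-2dp)=p^2/2$ for $ij\notin E_+$. Thus $(2/p^2)\Ex[xx^T]$ covers all remaining pairs with load $8d$.
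\end{proof}

\begin{lemma}\label{le:sigma}
Let $G$ have degeneracy $d\ge1$. Then $\sigma(G)\ge\sqrt d/2$. If no induced star of $G$ has more than $a$ leaves, then $\sigma(G)\ge d/\sqrt a$.
\end{lemma}

\begin{proof}
Some nonempty $U\subset N$ spans $m\ge d|U|/2$ edges. Take a cover of load $\sigma=\sigma(G)$. For adjacent $c$ and $j$, let $y_{cj}$ be the sum of $x_cx_j$ over the vectors with center $c$. Then $y_{cj}+y_{jc}\ge1$, so $y_{cj}^2+y_{jc}^2\ge1/2$. By the Cauchy--Schwarz inequality, $y_{cj}^2$ is at most $\sigma$ times the sum of $x_j^2$ over the vectors with center $c$. Hence $\sum_cy_{cj}^2\le\sigma^2$ for each $j$. Summing over $j\in U$ gives $m/2\le\sigma^2|U|$, which proves the first bound.

For the second, the sum of $x_ix_j$ over the edges inside $U$ is at most $\frac{\sqrt a}2\sum_{i\in U}x_i^2$ for every star vector. Summing over the cover gives $m\le\frac{\sqrt a}2\sigma|U|$.
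\end{proof}

The next lemma supplies the objective function for the lower bounds.

\begin{lemma}\label{le:weights}
Let $E_-\ne\emptyset$ and $\sigma=\sigma(P)$. There are weights $\pi_i\ge0$ $(i\in N)$ and $w_{ij}\ge0$ $(ij\in E_-)$ with
\[
\sum_i\pi_i=1,\qquad\sum_{ij\in E_-}w_{ij}=\sigma,\qquad w_{ij}\le2\sqrt{\pi_i\pi_j},
\]
such that $w(x)=\sum_{ij\in E_-}w_{ij}x_ix_j$ and $\|x\|_\pi^2=\sum_i\pi_ix_i^2$ have the following properties.
\begin{description}
\item{(i)} If $x\ge0$ has $L$-degenerate support, where $L\ge1$, then $w(x)\le10L\|x\|_\pi^2$.
\item{(ii)} If $x\ge z\ge0$, then $w(x)\le w(x-z)+2\sigma\|x\|_\pi\|z\|_\pi$.
\end{description}
\end{lemma}

\begin{proof}
Minimizing $\tau\in\mathbb R$ over $Y\in\mathcal S$ subject to \eqref{eq:cover} is a convex problem with value $\sigma$, and its inequalities can be satisfied strictly. Let $w$ and $\pi$ be its Lagrange multipliers. They have the stated sums, and $w(x)\le\|x\|_\pi^2$ for every star vector. Vectors with two nonzero entries give $w_{ij}\le2\sqrt{\pi_i\pi_j}$.

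Let $x\ge0$, and let $(y^t)$ be a star cover of load $\tau$ of the pattern restricted to the support of $x$. Each $x\circ y^t$ is a star vector, so
\[
w(x)\le\sum_tw(x\circ y^t)\le\sum_t\|x\circ y^t\|_\pi^2\le\tau\|x\|_\pi^2 .
\]
Together with Theorem~\ref{th:upper} (iii), this gives (i). It also gives $|w(u)|\le w(|u|)\le\sigma\|u\|_\pi^2$ for all $u\in\mathbb R^n$. Hence the symmetric bilinear form $b$ of $w$ satisfies $b(u,v)\le\sigma\|u\|_\pi\|v\|_\pi$. Since $w(x)-w(x-z)=b(2x-z,z)$, (ii) follows.
\end{proof}

\section{Lower bounds on the gap of an arbitrary pattern}

Throughout this section, $G_+$ is $d$-degenerate for an integer $d\ge2$.

The idea is to construct a random DNN matrix that vanishes on some edges of $E_+$. The rank-one terms of a CPP matrix $Y\unrhd X$ must avoid these edges. We show that their supports then become very sparse in $G_+$ once a negligible part is removed, so that Lemma~\ref{le:weights} applies. Dense supports cannot be excluded altogether, because $n$ may be arbitrarily large compared with $d$. We bound instead how many of them can be packed into the graph.

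\subsection{Random labels}

Let $\Omega$ be a finite set of \emph{labels} with a symmetric relation called \emph{conflict}. The \emph{density} of $A\subset\Omega$ is $|A|/|\Omega|$. We call $\Omega$ \emph{$(\eta,\gamma)$-dense} if, for all $A,B\subset\Omega$ of density at least $\eta$, at least $\gamma|A||B|$ pairs in $A\times B$ conflict. In Sections 4.1 and 4.2 we assume that this holds with $0<\gamma\le1$ and $0<\eta\le d^{-5}$, and we put
\begin{equation}\label{eq:hL}
h=2\lceil\gamma^{-1}\ln(1/\eta)\rceil\ge8,\qquad L=4h(1+\ln d).
\end{equation}

Give the nodes independent uniform labels $a_i\in\Omega$. A set $S\subset N$ is \emph{admissible} if it contains no edge of $E_+$ whose ends have conflicting labels. A node is \emph{exceptional} if, for some $h$ of its earlier neighbors, the labels that conflict with none of their $h$ labels form a set of density at least $\eta$. Whether a node is exceptional depends only on the labels of earlier nodes.

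\begin{lemma}\label{le:exc}
Each node is exceptional with probability at most $4d^2\eta$.
\end{lemma}

\begin{proof}
Fix $h$ nodes and reveal their labels one at a time. Let $B_r$ be the set of labels that conflict with none of the first $r$ labels. Say that step $r$ \emph{fails} if $B_{r-1}$ has density at least $\eta$ and $|B_r|>(1-\gamma)|B_{r-1}|$. A label that causes a failure conflicts with fewer than $\gamma|B_{r-1}|$ elements of $B_{r-1}$, so such labels have density less than $\eta$. Thus each step fails with conditional probability less than $\eta$.

Since $(1-\gamma)^{h/2}<\eta$, the set $B_h$ can have density at least $\eta$ only if at least $h/2$ steps fail. This has probability at most $2^h\eta^{h/2}$. There are at most $d^h$ choices of $h$ earlier neighbors, and $(4d^2\eta)^{h/2}\le4d^2\eta$ because $4d^2\eta\le1$.
\end{proof}

\subsection{Packing dense admissible sets}

A node $j\in S$ is \emph{heavy in $S$} if it has at least $h$ earlier neighbors in $S$. Let $H(S)$ be the number of such nodes. It does not depend on the labels. For $U\subset N$ define
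\[
Z_U=\max\Bigl\{\sum_{S\in\mathcal F}\Bigl(H(S)-\frac{|S|}8\Bigr):
\mathcal F\mbox{ is a family of disjoint admissible subsets of }U\Bigr\}.
\]
The empty family shows that $Z_U\ge0$.

\begin{lemma}\label{le:disjoint}
For every fixed $U\subset N$, we have $\Ex[Z_U]\le15d^2\eta^{1/8}|U|$.
\end{lemma}

\begin{proof}
Define $Z'$ like $Z_U$, but count only the heavy nodes that are not exceptional. By Lemma~\ref{le:exc}, $\Ex[Z_U]\le\Ex[Z']+4d^2\eta|U|$.

Splitting a set into its connected components does not change the sum, and deleting singletons increases it. We may therefore restrict attention to families of disjoint connected sets with at least two nodes each. Such a family of total size $s$ is determined by the edges of a spanning forest. These are fewer than $s$ of the at most $d|U|$ edges inside $U$. So there are at most $(ed|U|/s)^s$ such families.

Fix one of them, and fix a set $T$ of at least $s/8$ nodes that are heavy in their sets. There are at most $2^s$ choices of $T$. Reveal the labels in the order of the nodes. When $j\in T$ is reached, we already know whether it is exceptional. If it is not, then its label avoids a conflict with all earlier neighbors in its set with conditional probability less than $\eta$. Hence the probability that all sets are admissible and no node of $T$ is exceptional is at most $\eta^{s/8}$.

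Let $\mathcal E_s$ be the event that this happens for some family of total size $s$ and some $T$. With $y=2ed\eta^{1/8}|U|$, we have shown that $\Pr(\mathcal E_s)\le(y/s)^s$. If $Z'>0$, then an optimal family shows that $\mathcal E_s$ occurs for some $s\ge Z'$. Therefore
\[
\Ex[Z']\le2y+\sum_{s>2y}s(y/s)^s\le2y+y\sum_{s\ge1}2^{-(s-1)}=4y\le11d^2\eta^{1/8}|U|.\qedhere
\]
\end{proof}

A \emph{core} is a set $S$, possibly empty, in which every node has more than $L$ neighbors. A union of cores is a core, so every set $S$ contains a largest one, denoted by $\operatorname{core}(S)$. It is empty if and only if $S$ is $L$-degenerate. A \emph{packing} is a finite family of sets $S_t$ with weights $\mu_t\ge0$ such that $\sum_{t:\,i\in S_t}\mu_t\le1$ for every node $i$. Let
\[
M_U=\max\Bigl\{\sum_t\mu_t|S_t|:(S_t,\mu_t)\mbox{ is a packing of admissible cores contained in }U\Bigr\}.
\]

\begin{theorem}\label{th:pack}
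Let $G_+$ be $d$-degenerate with $d\ge2$, let $\Omega$ be $(\eta,\gamma)$-dense with $\eta\le d^{-5}$, and let $L$ be given by \eqref{eq:hL}. Then $\Ex[M_U]\le90d^4\eta^{1/8}|U|$ for every fixed $U\subset N$.
\end{theorem}

\begin{proof}
We first show that every nonempty core $S$ has a subset $S'$ with
\begin{equation}\label{eq:witness}
H(S')-|S'|/4\ge|S|/d .
\end{equation}
For $D=1,\ldots,d$, let $T_D$ be the set of nodes of $S$ with at least $D$ earlier neighbors in $S$. The sum $\sum_D|T_D|$ counts the edges inside $S$, so it exceeds $L|S|/2=2h(1+\ln d)|S|$. Hence $D|T_D|\ge2h|S|$ for some $D$, and this forces $D\ge2h$.

Pick each node of $S$ independently with probability $2h/D$. Let $S'$ consist of $T_D$ and the picked nodes. Then $\Ex|S'|\le2|T_D|$. For $j\in T_D$, the number of picked earlier neighbors is binomial with mean $\nu\ge2h$. By Chebyshev's inequality, it is less than $h$ with probability at most $4/\nu\le1/4$. Consequently
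\[
\Ex[H(S')-|S'|/4]\ge\tfrac34|T_D|-\tfrac12|T_D|\ge h|S|/(2d),
\]
and some outcome satisfies \eqref{eq:witness}.

Now fix the labels and a packing $(S_t,\mu_t)$ of nonempty admissible cores in $U$. Choose subsets $S'_t$ satisfying \eqref{eq:witness}. Select each $t$ independently with probability $\rho\mu_t$, where $\rho=1/(2d+2)$. From each selected $S'_t$, delete the nodes that lie in another selected set. The resulting sets are disjoint and admissible.

Given that $t$ is selected, each node of $S'_t$ is deleted with probability at most $\rho$. So a heavy node and all its earlier neighbors in $S'_t$ survive with probability at least $1-(d+1)\rho=1/2$. Taking expectations over the selection gives
\[
Z_U\ge\rho\sum_t\mu_t\Bigl(\frac{H(S'_t)}2-\frac{|S'_t|}8\Bigr)\ge\frac\rho{2d}\sum_t\mu_t|S_t| .
\]
Thus $M_U\le4d(d+1)Z_U\le6d^2Z_U$, and Lemma~\ref{le:disjoint} completes the proof.
\end{proof}

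We need this estimate for arbitrary node weights.

\begin{lemma}\label{le:weighted}
In the setting of Theorem~\ref{th:pack}, fix $\pi\ge0$ with $\sum_i\pi_i=1$. To each subset $S$ of the support of $\pi$ one can assign a set $B(S)\subset S$ such that $S\setminus B(S)$ is $L$-degenerate and the following holds. There is a random variable $Z\ge0$ with $\Ex[Z]\le360d^4\eta^{1/8}$ such that
\[
\sum_t\mu_t\sum_{i\in B(S_t)}\pi_i\le Z
\]
for every packing $(S_t,\mu_t)$ of admissible subsets of the support of $\pi$.
\end{lemma}

\begin{proof}
Let $U_r=\{i:\pi_i>2^{-r}\}$ for $r=1,2,\ldots$. For $\pi_i>0$, let $r(i)$ be the least $r$ with $i\in U_r$, so that $2^{-r(i)}<\pi_i\le2^{1-r(i)}$. Define
\[
B(S)=\{i\in S:i\in\operatorname{core}(S\cap U_{r(i)})\},\qquad Z=\sum_r2^{1-r}M_{U_r}.
\]
Suppose that $S\setminus B(S)$ contains a nonempty core, and let $i$ be a node of this core with the largest $r(i)$. Then the core lies in $S\cap U_{r(i)}$, so $i\in B(S)$. This is a contradiction.

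Next, $\sum_{i\in B(S)}\pi_i\le\sum_r2^{1-r}|\operatorname{core}(S\cap U_r)|$. For each $r$, the sets $\operatorname{core}(S_t\cap U_r)$ with weights $\mu_t$ form a packing of admissible cores in $U_r$. This proves the displayed inequality. Finally, $\sum_r2^{1-r}|U_r|=\sum_{i:\,\pi_i>0}2^{2-r(i)}\le4$, so Theorem~\ref{th:pack} gives the bound on $\Ex[Z]$.
\end{proof}

\subsection{Orthogonality as the conflict relation}

The proof below follows the outline in \cite[Section 2]{KR}. We include it because that outline sets aside a parity issue.

\begin{lemma}\label{le:orth}
Let $\Lambda$ be a positive integer, $k=200\Lambda^2$ and $\Omega=\{a\in\{\pm1\}^k:\prod_ra_r=1\}$. Let two labels conflict if they are orthogonal. Then $\Omega$ is $(2e^{-\Lambda},1/(20\Lambda))$-dense.
\end{lemma}

\begin{proof}
Let $A,B\subset\Omega$ have density at least $2e^{-\Lambda}$. They have measure at least $e^{-\Lambda}$ in the cube $\{\pm1\}^k$. Let $f$ and $g$ be their indicator functions, scaled to have mean $1$ on the cube. Write $\hat f(T)=\Ex_a[f(a)\prod_{r\in T}a_r]$ and $W_j(f)=\sum_{|T|=j}\hat f(T)^2$. Let $z$ be uniform among the points of the cube with coordinate sum $0$. The fraction of orthogonal pairs in $A\times B$ equals
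\[
p\,\Ex_{a,z}[f(a)g(a\circ z)]=p\sum_T\lambda_{|T|}\hat f(T)\hat g(T),
\]
where $\lambda_j=\Ex[z_1\cdots z_j]$ and $p=2^{-k}\binom k{k/2}\ge1/\sqrt{2k}=1/(20\Lambda)$. It suffices to show that the last sum is at least $1$.

The number $\binom kj\lambda_j$ is the coefficient of $u^j$ in $(1-u^2)^{k/2}$. Hence $\lambda_j=0$ for odd $j$. For even $j$ with $0<j\le k/2$,
\[
|\lambda_j|=\prod_{r=1}^{j/2}\frac{2r-1}{k-2r+1}\le(2j/k)^{j/2},
\]
and these products do not increase with $j$. Since $4$ divides $k$, we have $z\in\Omega$. As $A,B\subset\Omega$, complementary sets $T$ give equal terms. The empty set and the full set each give $1$. So the sum is at least
\[
2-\sum_{j=1}^{k/2}|\lambda_j|\,(W_j(f)+W_j(g)).
\]

Bonami's inequality \cite{Bonami} states that $\sum_j\rho^jW_j(f)\le(\Ex|f|^{1+\rho})^{2/(1+\rho)}$ for $0<\rho\le1$. The right side is at most $e^{2\rho\Lambda}$. For even $j\le2\Lambda$, the choice $\rho=j/(2\Lambda)$ gives $W_j(f)\le(2e\Lambda/j)^j$, and therefore
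\[
|\lambda_j|W_j(f)\le\Bigl(\frac{8e^2\Lambda^2}{jk}\Bigr)^{j/2}\le(e^2/50)^{j/2}.
\]
These terms add up to less than $0.18$. For $2\Lambda<j\le k/2$ we have $|\lambda_j|\le|\lambda_{2\Lambda}|\le50^{-\Lambda}$, while $\sum_jW_j(f)=\Ex[f^2]\le e^\Lambda$. These terms add up to less than $0.06$. The same bounds hold for $g$, and the lemma follows.
\end{proof}

\subsection{Equivalence of $\kappa$ and $\sigma$ up to a polylogarithmic factor}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following properties.
\begin{description}
\item{(i)} If $P$ is a pattern and $G_+$ is $d$-degenerate for an integer $d\ge2$, then
\[
\kappa(P)/2\le\sigma(P)\le C\kappa(P)(\ln d)^5 .
\]
\item{(ii)} Every graph $G$ satisfies $\kappa(G)\le\sigma(G)\le C\kappa(G)(\ln2\kappa(G))^5$.
\item{(iii)} Every graph $G$ of degeneracy $d\ge1$ satisfies $\sqrt d/(C(\ln2d)^5)\le\kappa(G)\le2d$. In particular, $\kappa$ is bounded on a class of graphs if and only if the degeneracy is.
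\end{description}
\end{theorem}

\begin{proof}
The upper bounds on $\kappa$ were proved in Theorem~\ref{th:upper}.

(i) Write $\kappa=\kappa(P)$ and $\sigma=\sigma(P)$, so that $\kappa\le20d$. If $E_-=\emptyset$, then $\sigma=1$ and there is nothing to prove. Otherwise take $w$ and $\pi$ from Lemma~\ref{le:weights}. Let $\Lambda=\lceil C_0\ln d\rceil$ for a large absolute constant $C_0$. Use the labels of Lemma~\ref{le:orth}, with $k=200\Lambda^2$, $\eta=2e^{-\Lambda}\le d^{-5}$ and $\gamma=1/(20\Lambda)$. Then $h\le40\Lambda^2$ and $L\le160\Lambda^2(1+\ln d)$.

\emph{Step 1: the DNN matrix.} Put $X_{ij}=(a_i^Ta_j)^2/k^2$. This is the Gram matrix of the unit vectors $a_i\otimes a_i/k$, so $X\in\DNN^n$. The coordinates of a label are pairwise independent with mean $0$, so $\Ex[X_{ij}]=1/k$ for $i\ne j$.

For each labeling, Lemma~\ref{le:equiv} gives $Y=\sum_tx^t(x^t)^T\unrhd X$ with $x^t\ge0$ and $Y_{ii}\le\kappa$. If $ij\in E_+$ has conflicting labels, then $Y_{ij}\le X_{ij}=0$. Hence every $x^t$ has admissible support. Set $x^t_i=0$ whenever $\pi_i=0$. This does not change $w(x^t)$, so
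\begin{equation}\label{eq:step1}
\sum_{ij\in E_-}w_{ij}X_{ij}\le\sum_tw(x^t),\qquad\sum_t(x^t_i)^2\le\kappa\quad(i\in N).
\end{equation}

\emph{Step 2: separating the scales.} Let $R=8k\kappa$. For each $t$ and each integer $m$, form a vector by keeping the entries of $x^t$ that lie in $[R^m,R^{m+2})$ and setting the others to $0$. Call the nonzero vectors so obtained $y^s$, where $s=(t,m)$. Each positive entry of $x^t$ is kept exactly twice. If two positive entries are never kept together, then their ratio exceeds $R$, so $x^t_ix^t_j\le((x^t_i)^2+(x^t_j)^2)/R$. It follows that
\begin{equation}\label{eq:step2}
\sum_tw(x^t)\le\sum_sw(y^s)+\frac{2\kappa\sigma}R=\sum_sw(y^s)+\frac\sigma{4k},
\qquad\sum_s(y^s_i)^2\le2\kappa .
\end{equation}
Let $S_s$ be the support of $y^s$ and $\mu_s=R^{2m}/(2\kappa)$. For $i\in S_s$ we have $2\kappa\mu_s\le(y^s_i)^2\le2\kappa R^4\mu_s$. Thus $(S_s,\mu_s)$ is a packing of admissible subsets of the support of $\pi$.

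\emph{Step 3: removing the cores.} Take $B(\cdot)$ and $Z$ from Lemma~\ref{le:weighted}, and let $z^s$ be the restriction of $y^s$ to $B(S_s)$. Then
\[
\sum_s\|y^s\|_\pi^2\le2\kappa,\qquad\sum_s\|z^s\|_\pi^2\le2\kappa R^4Z,
\]
and $y^s-z^s$ has $L$-degenerate support. By Lemma~\ref{le:weights} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:step3}
\sum_sw(y^s)\le\sum_s\bigl(10L\|y^s\|_\pi^2+2\sigma\|y^s\|_\pi\|z^s\|_\pi\bigr)\le20L\kappa+4\sigma\kappa R^2\sqrt Z .
\end{equation}

\emph{Step 4: averaging over the labels.} Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} and taking expectations, we obtain
\[
\frac\sigma k\le20L\kappa+\frac\sigma{4k}\Bigl(1+1024(k\kappa)^3\sqrt{\Ex[Z]}\Bigr).
\]
Since $\kappa\le20d$ and $\Ex[Z]\le360d^4\eta^{1/8}$, the quantity $1024(k\kappa)^3\sqrt{\Ex[Z]}$ is at most an absolute constant times $d^5\Lambda^6e^{-\Lambda/16}$. If $C_0$ is large enough, it is at most $1$ for all $d\ge2$. Then $\sigma\le40kL\kappa=O(\kappa(\ln d)^5)$.

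(ii) and (iii) A graph without edges has $\kappa=\sigma=1$. Let $G$ have degeneracy $d\ge1$. Part (i), applied with $2d$, gives $\sigma=O(\kappa(\ln2d)^5)$. Lemma~\ref{le:sigma} gives $d\le4\sigma^2$. Together they prove (iii), and they also give $\sigma=O(\kappa(\ln2\sigma)^5)$. As $(\ln2\sigma)^5=O(\sqrt\sigma)$, we have $\sigma=O(\kappa^2)$. Hence $\ln2\sigma=O(\ln2\kappa)$, which proves (ii).
\end{proof}

\section{Optimality of the DNN bound among polynomial-time bounds}

Theorem~\ref{th:pack} holds for any dense conflict relation. We now apply it to a relation that encodes a hard problem. We use SSEH only through the following result.

\begin{lemma}[{Manurangsi \cite[Lemma 9]{Man}}]\label{le:man}
Assume SSEH. For every $\delta>0$ it is NP-hard to distinguish, for a bipartite graph with $m$ nodes on each side, between the following two cases.
\begin{description}
\item{(Yes)} Some complete bipartite subgraph has at least $(1/2-\delta)m$ nodes on each side.
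\item{(No)} No complete bipartite subgraph has at least $\delta m$ nodes on each side.
\end{description}
\end{lemma}

\begin{theorem}\label{th:hard}
Assume SSEH and $\mathrm{NP}\not\subset\mathrm{P/poly}$. Let $c,\epsilon\in(0,1)$. For each $n$ let $P_n$ be a pattern on $n$ nodes, with $\kappa(P_n)\ge n^c$ for all large $n$. Then no polynomial-time algorithm computes, for every $n$ and every rational zero-diagonal $Q$ conforming to $P_n$, a number $v$ such that
\[
|\zeta(\Gamma^n,Q)|\le v\le\kappa(P_n)^{1-\epsilon}\,|\zeta(\Gamma^n,Q)| .
\]
\end{theorem}

The DNN value satisfies these inequalities with $\epsilon=0$. By Theorem~\ref{th:main} (iii), the theorem covers every sequence of graphs whose degeneracy is at least a fixed positive power of $n$.

\begin{proof}
Suppose that such an algorithm exists, and let $\theta=c\epsilon/6$. Consider an instance of Lemma~\ref{le:man} with sides $V$ and $V'$, where $m$ is large. Put
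\[
n=m^{\lceil1/\theta\rceil},\quad d=n,\quad\eta=n^{-48},\quad
t=\Bigl\lceil\frac{2\ln(2/\eta)}{\ln(1/\delta)}\Bigr\rceil,\quad\gamma=(2tm)^{-2}.
\]
The constant $\delta\le1/6$ is chosen so small that $9^t\le n^\theta$ for all large $n$. By \eqref{eq:hL}, $L=O(n^{2\theta}(\ln n)^4)$.

Let $\Omega=(V\times V')^t$. Two labels conflict if, at some position, the $V$-component of one and the $V'$-component of the other are nonadjacent. Let $\sigma=\sigma(P_n)\ge n^c/2$, and take $w,\pi$ from Lemma~\ref{le:weights}. Put $W_{ij}=w_{ij}/(2\sqrt{\pi_i\pi_j})\le1$ where $w_{ij}>0$, and $W_{ij}=0$ elsewhere. Let $W'$ be $W$ rounded down to multiples of $1/n$. Label the nodes at random and define
\[
Q_{ij}=\begin{cases}n^5&\mbox{if $ij\in E_+$ and $a_i,a_j$ conflict,}\\-W'_{ij}&\mbox{otherwise.}\end{cases}
\]
This matrix has zero diagonal and conforms to $P_n$.

\emph{The Yes case.} Call a label good if all its components lie in the large complete bipartite subgraph. Good labels do not conflict with one another, and they have density at least $9^{-t}\ge n^{-\theta}$. Let $x_i=\sqrt{\pi_i}$ if $a_i$ is good, and $x_i=0$ otherwise. Then $\|x\|\le1$, and $x^TWx\in[0,\sigma]$ has mean at least $\sigma n^{-2\theta}$. Rounding changes $x^TWx$ by at most $1$. So with probability at least $n^{-2\theta}/2$,
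\[
v\ge|\zeta(\Gamma^n,Q)|\ge\sigma n^{-2\theta}/2-1 .
\]

\emph{The No case.} We claim that $\Omega$ is $(\eta,\gamma)$-dense. Let $A,B\subset\Omega$ have density at least $\eta$. Let $V_r$ be the set of nodes that are the $r$th $V$-component of at least $|A|/(2tm)$ labels in $A$. At least half of the labels in $A$ have their $r$th $V$-component in $V_r$ for every $r$. Hence $\prod_r(|V_r|/m)\ge\eta/2\ge\delta^{t/2}$, and fewer than $t/2$ positions have $|V_r|<\delta m$. Define $V'_r\subset V'$ from $B$ in the same way. At some position both sets have at least $\delta m$ nodes, so they contain a nonadjacent pair. This pair yields at least $\gamma|A||B|$ conflicts, which proves the claim.

By Theorem~\ref{th:pack}, a nonempty admissible core exists with probability at most $\Ex[M_N]\le90/n$. Suppose that there is none. Let $x\ge0$ satisfy $\|x\|\le1$ and $x^TQx<0$. Since $x^TWx\le n$, every conflicting edge has $x_ix_j<n^{-4}$. Setting all entries below $n^{-2}$ to $0$ therefore gives a vector $x'$ with admissible, and hence $L$-degenerate, support. By Lemma~\ref{le:weights} (i),
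\[
-x^TQx\le x^TWx\le(x')^TWx'+2\|x\|_1\|x-x'\|_1\le10L+2 .
\]
Since $\kappa(P_n)^{1-\epsilon}\le2\sigma n^{-6\theta}$, we obtain $v\le\sigma n^{-3\theta}$ for large $n$.

Repeat the experiment $\lceil\sqrt n\rceil$ times, and answer Yes if some output exceeds $\lceil\sigma n^{-3\theta}\rceil$. As $2\theta<1/3$ and $\sigma n^{-3\theta}\to\infty$, the error probability tends to $0$ in both cases. The matrix $W'$ and the threshold depend only on $n$ and have polynomial length, so they can be given as advice. Thus $\mathrm{NP}\subset\mathrm{BPP/poly}=\mathrm{P/poly}$, a contradiction.
\end{proof}

\section{Examples of patterns}

\subsection{Graphs and sign patterns with explicit gaps}

The following bounds come from Theorem~\ref{th:upper} and Lemma~\ref{le:sigma}. Here $d\ge1$ is the degeneracy. In each row, Theorem~\ref{th:main} (ii) gives $\kappa(G)$ up to a polylogarithmic factor.
\[
\begin{array}{l|c|c}
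\mbox{graph $G$}&\sigma(G)\ge&\sigma(G)\le\\\hline
\mbox{triangle-free}&\sqrt d/2&2\sqrt d\\
\mbox{claw-free, for instance a line graph}&d/\sqrt2&2d\\
\mbox{complete multipartite, with $q\ge2$ parts of size $a$}&(q-1)\sqrt a&2(q-1)\sqrt a
\end{array}
\]
By the first row, small cliques alone do not keep the gap bounded, and neither does large girth. In the last row $d=(q-1)a$, so every exponent of $d$ between $1/2$ and $1$ occurs.

Planar graphs are $5$-degenerate and have $3$-colorable neighborhoods, so they satisfy $\kappa(G)\le2\sqrt{15}<8$. If only the positive entries are required to form a planar graph, then $\kappa(P)\le100$, however dense the negative entries are.

\subsection{Complete bipartite graphs}

The next example shows that the factor $(\ln2\kappa)^5$ in \eqref{eq:main} cannot be replaced by a constant.

\begin{proposition}\label{pr:log}
$\sigma(K_{m,m})\ge\sqrt m$, whereas $\kappa(K_{m,m})=O(\sqrt m/(\ln m)^{1/6})$ as $m\to\infty$.
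\end{proposition}

\begin{proof}
The first bound follows from Lemma~\ref{le:sigma}. Let $X$ be a DNN matrix with unit diagonal. Let $u_i$ and $v_j$ be its Gram vectors on the two sides, which we call rows and columns. Put $\ell=\lfloor(\ln m)^{1/3}\rfloor$.

The matrix $M=\frac1m\sum_jv_jv_j^T$ has trace $1$, so at most $\ell^2$ of its eigenvalues exceed $\ell^{-2}$. Let $\Pi$ be the projection onto the span of their eigenvectors. Using a $(1/\ell)$-net of the unit ball of this space, split the rows into at most $(3\ell)^{\ell^2}$ classes, within each of which $\|\Pi(u_i-u_{i'})\|\le2/\ell$. Two rows in the same class satisfy
\[
\sum_j(X_{ij}-X_{i'j})^2=m(u_i-u_{i'})^TM(u_i-u_{i'})\le8m/\ell^2 .
\]
Split the classes further into $g\le m/\ell+(3\ell)^{\ell^2}$ groups of at most $\ell$ rows. For large $m$ we have $g\le2m/\ell$.

For each group $T$, take the vector equal to $g^{1/4}$ on $T$, to $0$ on the other rows, and to $g^{-1/4}\min_{i\in T}X_{ij}$ at column $j$. For $i\in T$, the part of $X_{ij}$ left uncovered is $D_{ij}=X_{ij}-\min_{i'\in T}X_{i'j}\ge0$. It satisfies $\sum_jD_{ij}^2\le b$, where $b=8m/\ell$. For each column $j$, take the vector equal to $b^{1/4}$ at $j$, to $0$ at the other columns, and to $b^{-1/4}D_{ij}$ at row $i$.

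These vectors give a CPP matrix that agrees with $X$ on all edges. Its diagonal entries are at most $\sqrt g+\sqrt b\le5\sqrt{m/\ell}$. Now apply Lemma~\ref{le:equiv}.
\end{proof}

\section{Concluding remarks}

We have shown that one covering number describes the worst-case gap between the DNN and CPP relaxations on every sparsity graph, up to a factor polylogarithmic in the gap. The proof of Theorem~\ref{th:upper} (i) uses only the inequalities $0\le X_{ij}\le\sqrt{X_{ii}X_{jj}}$. So on every graph, the worst-case gap of the second-order cone relaxation defined by these inequalities exceeds that of the DNN relaxation by at most a polylogarithmic factor. Any larger advantage of the DNN relaxation must come from properties of the data other than their sparsity.

Two questions remain open. The best exponent of the logarithm in \eqref{eq:main} lies between $1/6$ and $5$, by Proposition~\ref{pr:log} and Theorem~\ref{th:main}. For sign patterns, we do not know whether $\ln d$ in Theorem~\ref{th:main} (i) can be replaced by $\ln2\kappa(P)$. If it can, then the classes of sign patterns with bounded gap are exactly those with bounded $\sigma$.

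\begin{thebibliography}{99}
\bibitem{AMMN} N. Alon, K. Makarychev, Y. Makarychev and A. Naor. Quadratic forms on graphs. \emph{Invent. Math.}, 163:499--522, 2006.
\bibitem{BDDK} G. Blekherman, S. S. Dey, A. Dunbar and B. Kocuk. Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970, 2026.
\bibitem{BS} G. Blekherman and K. Shu. Sums of squares and sparse semidefinite programming. arXiv:2010.11311, 2020.
\bibitem{BKT} M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.
\bibitem{Bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20:335--402, 1970.
\bibitem{Burer} S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.}, 120:479--495, 2009.
\bibitem{DJ} J. H. Drew and C. R. Johnson. The completely positive and doubly nonnegative completion problems. \emph{Linear Multilinear Algebra}, 44:85--92, 1998.
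\bibitem{Drury} S. Drury. The triangle graph $T_6$ is not SPN. \emph{Electron. J. Linear Algebra}, 36, 2020.
\bibitem{Feige} U. Feige. Randomized graph products, chromatic numbers, and the Lov\'asz $\vartheta$-function. \emph{Combinatorica}, 17:79--90, 1997.
\bibitem{GRR} R. L. Graham, V. R\"odl and A. Ruci\'nski. On graphs with linear Ramsey numbers. \emph{J. Graph Theory}, 35:176--192, 2000.
\bibitem{HSM} L. Hogben and N. Shaked-Monderer. SPN graphs. \emph{Electron. J. Linear Algebra}, 35, 2019.
\bibitem{KK} S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Comput. Optim. Appl.}, 26:143--154, 2003.
\bibitem{KKT} S. Kim, M. Kojima and K.-C. Toh. Doubly nonnegative relaxations are equivalent to completely positive reformulations of quadratic optimization problems with block-clique graph structures. arXiv:1903.07325, 2019.
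\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640, 2010.
\bibitem{KW} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41:167--172, 1982.
\bibitem{KKA} M. Kojima, S. Kim and N. Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823, 2026.
\bibitem{Man} P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.
\bibitem{RS} P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In \emph{Proc. 42nd ACM STOC}, 755--764, 2010.
\bibitem{SM} N. Shaked-Monderer. SPN graphs: when copositive $=$ SPN. \emph{Linear Algebra Appl.}, 509:82--113, 2016. Corrigendum: arXiv:1712.05115.
\end{thebibliography}

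\end{document}
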